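# Worst-Case Iteration Complexity of Reweighted Support Vector Machines with One-Sided Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

Feng, Yang, Huang, Mehrkanoon, and Suykens (2016) train robust classifiers with one-sided Welsch and Cauchy losses by solving a sequence of weighted squared hinge problems. This letter determines how many such problems may be needed before the step falls below a tolerance $\epsilon$. We consider linear classifiers without offset, inputs in the unit ball of $\mathbb R^d$, and a fixed, sufficiently small regularization parameter. The worst case over samples and initial guesses is then $\epsilon^{-\min\{2,(d+1)/2\}+o(1)}$, and it is of exact order $\epsilon^{-2}$ if and only if $d\ge4$. For $d\ge5$, the order $\epsilon^{-2}$ persists with an offset and with the usual initialization at the squared hinge solution. The slowdown is caused by one-sidedness: without offset, the even versions of the same losses need at most $\epsilon^{-1-o(1)}$ iterations in every fixed dimension. The lower bounds come from realizing a version of Whitney's counterexample to Sard's theorem with positive data weights and the prescribed loss.

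## 1 Introduction and Motivation

The robust support vector classifier (RSVC) of Feng et al. (2016) applies a redescending cost function to the positive part of the margin residual. It is computed by iteratively reweighting the squared hinge support vector machine (L2-SVM). Feng et al. prove that every limit point of this iteration is stationary, and they single out the treatment of noneven losses as the new element of that analysis.

Their theorem gives no rate. A short argument bounds the number of steps longer than $\epsilon$ by $1/(\lambda\epsilon^2)$, where $\lambda$ is the regularization parameter. We ask whether this can be improved and whether the answer depends on the loss being noneven.

**1.1 Convergence of Reweighted Algorithms.** Reweighting is a form of half-quadratic minimization (Geman & Reynolds, 1992; Nikolova & Ng, 2005). Under the Kurdyka–Łojasiewicz inequality, bounded runs of such methods have finite length (Attouch, Bolte, & Svaiter, 2013; Ochs, Dosovitskiy, Brox, & Pock, 2015). For the gradient method on definable functions, Josz (2023) obtains length bounds that are uniform over bounded sets of initial points.

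A run of finite length stops after $O(1/\epsilon)$ iterations, but the constant depends on the sample. One might hope to remove this dependence, since the loss is fixed and piecewise analytic, the dimension is fixed, and the iterates stay in a fixed ball. We show that this fails as soon as $d\ge2$.

**1.2 Lower Bounds in Nonconvex Optimization.** The exponent 2 is known to be sharp when the objective can be designed freely. Cartis, Gould, and Toint (2010) showed this for steepest descent along an unbounded trajectory. Carmon, Duchi, Hinder, and Sidford (2020) proved an oracle lower bound in growing dimension. Recently, Ou, Paudice, and Wang (2026) obtained oracle exponent 2 on the whole of $\mathbb R^d$, for deterministic algorithms when $d\ge4$ and randomized ones when $d\ge6$. See also Zhou, Liu, and Suzuki (2026).

These oracle bounds cover more algorithms than ours, but they range over all functions with a Lipschitz gradient. They give no lower bound for RSVC, whose objective is a quadratic plus a positive average of ridge functions with one prescribed profile. The closest result on ridge functions that we know is due to Wojtowytsch (2020, corollary B.7), who observed that Barron functions can violate Sard's theorem when $d\ge7$. That result allows signed coefficients and does not count iterations.

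**1.3 Approach and Contributions.** We work with linear classifiers and bounded inputs. The lower bounds require $\lambda$ to be below a constant that depends only on the loss.

- Without offset, we find the worst-case exponent in every dimension: it is $1$ for $d=1$, $3/2$ for $d=2$, and $2$ for $d\ge3$. The bound $1/(\lambda\epsilon^2)$ is attained up to a constant exactly when $d\ge4$.
- For the even Welsch and Cauchy losses, the exponent in the same model is at most 1 in every dimension.
- The lower bounds remain true with an offset. At the cost of one more dimension, they hold for the run started at the L2-SVM solution.

We borrow several ideas. The self-similar arc goes back to Whitney (1935), and counting near-critical values to Yomdin (1983). Ridge representations from Fourier moments are due to Barron (1993) and Klusowski and Barron (2018). Changing a function on a small set to restrict its spectrum is in the spirit of Menshov's correction theorems (see Kozma & Olevskii, 2001). The new work is to build a long valley with bounded third Fourier moment in the lowest possible dimension and to realize it with bounded data and positive weights.

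Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the offset, the initial guess, and the gaussian kernel, and section 6 concludes. Two Fourier estimates are proved in the appendix.

## 2 The Reweighted Algorithm and Main Results

**2.1 A Family of One-Sided Losses.** We write $t_+=\max\{t,0\}$ and use $|\cdot|$ for the Euclidean norm. The loss is $\varphi((1-yf(x))_+)$, and the following is assumed throughout.

**Assumption 1.** The function $\varphi\in C^3([0,\infty))$ satisfies:

1. $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=2$.
2. The weight $\omega(s)=\varphi'(s)/(2s)$, with $\omega(0)=1$, is positive and strictly decreasing.
3. $\sup_{s\ge0}s^j|\varphi^{(j)}(s)|<\infty$ for $j=1,2,3$.

In particular, $\varphi(s)\le s^2$ and $\varphi(1)<1$.

**Example 1.** Both losses proposed by Feng et al. (2016) satisfy assumption 1 for every $\sigma>0$:
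$$\varphi(s)=\sigma^2\big(1-e^{-s^2/\sigma^2}\big),\qquad \varphi(s)=\sigma^2\log\big(1+s^2/\sigma^2\big).$$

**2.2 Formulation of the Algorithm.** Let $x_i\in\mathbb R^d$, $|x_i|\le1$, and $y_i=\pm1$ for $i=1,\dots,m$. Until section 5 there is no offset, so we identify the sample with the points $z_i=y_ix_i$. Put $s_i(\theta)=(1-z_i\cdot\theta)_+$ and
$$\mathcal R(\theta)=\frac1m\sum_{i=1}^m\varphi(s_i(\theta))+\lambda|\theta|^2 .$$
Algorithm 1 of Feng et al., with the subproblem as written in their equation 4.1, is
$$\theta^{k+1}=\operatorname*{argmin}_\theta\ \frac1m\sum_{i=1}^m\omega(s_i(\theta^k))\,s_i(\theta)^2+\lambda|\theta|^2. \tag{2.1}$$

We admit any initial guess with $\mathcal R(\theta^0)\le1$. This includes $0$ and the L2-SVM solution, which solves the subproblem with all weights equal to 1. Write $\Delta_k=\theta^{k+1}-\theta^k$. Let $N_d(\epsilon,\lambda)$ be the supremum, over all finite samples and admitted initial guesses, of the first $k$ with $|\Delta_k|\le\epsilon$.

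The *even version* uses $s_i(\theta)=|1-z_i\cdot\theta|$ and is classical reweighted least squares. Its worst case is denoted by $\tilde N_d(\epsilon,\lambda)$. The following descent properties are standard.

**Lemma 1.** *In both versions,*
$$\mathcal R(\theta^{k+1})\le\mathcal R(\theta^k)-\lambda|\Delta_k|^2,\qquad 2\lambda|\Delta_k|\le|\nabla\mathcal R(\theta^k)|\le2(1+\lambda)|\Delta_k|. \tag{2.2}$$

**Proof.** Let $\mathcal Q$ be the function minimized in equation 2.1. Since $\varphi(\sqrt t)$ is concave with derivative $\omega(\sqrt t)$, we have $\mathcal R-\mathcal R(\theta^k)\le\mathcal Q-\mathcal Q(\theta^k)$. Also, $\nabla\mathcal Q(\theta^k)=\nabla\mathcal R(\theta^k)$. The claims follow because $\mathcal Q$ is $2\lambda$-strongly convex, $\nabla\mathcal Q$ is $2(1+\lambda)$-Lipschitz, and $\nabla\mathcal Q(\theta^{k+1})=0$. ∎

**2.3 Main Results.** Asymptotic notation refers to $\epsilon\to0$ with $\varphi$, $d$, and $\lambda$ fixed.

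**Theorem 1.** *For all $d$ and $\lambda>0$, we have $N_d(\epsilon,\lambda)\le1/(\lambda\epsilon^2)$. Moreover,*
$$N_1=O(\epsilon^{-1}),\qquad N_2=O(\epsilon^{-3/2}),\qquad N_3=o(\epsilon^{-2}).$$

**Theorem 2.** *There are $\lambda_0,c,C>0$, depending only on $\varphi$, such that the following hold for $0<\lambda\le\lambda_0$.*

1. *If $d\ge4$ and $\lambda\epsilon^2\le c$, then $N_d(\epsilon,\lambda)\ge c/(\lambda\epsilon^2)$. A sample of size at most $C/(\lambda\epsilon^2)$ suffices.*
2. *If $d\le3$, then $N_d(\epsilon,\lambda)\ge\epsilon^{-(d+1)/2+o(1)}$.*

Some restriction on $\lambda$ is necessary. If $2\lambda>\sup(-\varphi'')$, then $\mathcal R$ is strongly convex and lemma 1 gives linear convergence.

**Theorem 3.** *Suppose that $s\mapsto\varphi(|s|)$ is $C^\infty$ on $\mathbb R$, as in example 1. Then $\tilde N_d(\epsilon,\lambda)=O(\epsilon^{-1-\delta})$ for all $d$, $\lambda>0$, and $\delta>0$.*

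## 3 Upper Bounds from Near-Critical Values

In this section, constants may depend on $\varphi$, $d$, and $\lambda$, but not on the sample. All iterates lie in the ball $\mathcal B=\{\lambda|\theta|^2\le1\}$. Let $\Sigma(\tau)$ be the supremum over samples of the Lebesgue measure of
$$\{\mathcal R(\theta):\theta\in\mathcal B,\ |\nabla\mathcal R(\theta)|\le\tau\}.$$
The function $\Sigma$ is bounded.

Suppose that $t<|\Delta_k|\le2t$. By lemma 1 and the Lipschitz continuity of $\nabla\mathcal R$, we have $|\nabla\mathcal R|\le Ct$ on the segment from $\theta^k$ to $\theta^{k+1}$. On this segment, $\mathcal R$ takes every value in $(\mathcal R(\theta^{k+1}),\mathcal R(\theta^k))$. These intervals are disjoint and have length at least $\lambda t^2$. Summing over $t=2^j\epsilon$ gives, in either version,
$$\#\{k:|\Delta_k|>\epsilon\}\le\frac1{\lambda\epsilon^2}\sum_{j\ge0}4^{-j}\,\Sigma(C2^j\epsilon). \tag{3.1}$$

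**Proof of Theorem 1.** The first bound follows by summing the first inequality in equation 2.2.

Let $d\le2$ and $\tau\le1$. Cover $\mathcal B$ by $O(r^{-d})$ grid cubes of side $r=\sqrt\tau$. For a cube $I$, let $\pi_I$ be the fraction of the hyperplanes $z_i\cdot\theta=1$ that meet it. Each hyperplane meets $O(r^{1-d})$ cubes, so $\sum_I\pi_I\le Cr^{1-d}$.

At the center of $I$, expand each loss term to first order if its hyperplane meets $I$, and to second order otherwise. This gives a quadratic $P$ with
$$|\nabla\mathcal R-\nabla P|\le e_I:=C(r^2+r\pi_I)\quad\text{on }I.$$
If $|\nabla\mathcal R|\le\tau$ at two points of $I$, then $|\nabla\mathcal R|\le\tau+2e_I$ between them, because $\nabla P$ is affine. The two values of $\mathcal R$ therefore differ by at most $Cr(\tau+e_I)$. Summing over cubes,
$$\Sigma(\tau)\le C(\tau r^{1-d}+r^{3-d})\le C\tau^{(3-d)/2}.$$
Equation 3.1 now gives the bounds on $N_1$ and $N_2$.

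For $d=3$, we use a theorem of Bourgain, Korobkov, and Kristensen (2015, sections 4 and 6): a compactly supported $C^1$ function on $\mathbb R^3$ whose third distributional derivatives are finite measures has a null set of critical values.

The third derivatives of a loss term consist of a bounded function and a bounded multiple of surface measure on a plane. Hence any sequence of objectives has a subsequence converging in $C^1_{\rm loc}$ to a function to which this theorem applies after a smooth cutoff. The critical values of the limit on $\mathcal B$ form a compact null set. If $\tau\to0$ along the sequence, the near-critical values eventually lie in any given neighborhood of that set. Thus $\Sigma(\tau)\to0$, and dominated convergence in equation 3.1 gives $N_3=o(\epsilon^{-2})$. ∎

**Proof of Theorem 3.** We use an estimate of Yomdin (1983), also stated as theorem 1.6 in the preprint of Bourgain et al. (2015). For a polynomial $P$ of degree at most $q$ and a ball of radius $r$, the values of $P$ at points of the ball where $|\nabla P|\le\tau$ are covered by $C(d,q)$ intervals of length $2r\tau$.

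In the even version, each derivative of $\mathcal R$ is bounded on bounded sets, uniformly in the sample. For $\tau\le1$, cover $\mathcal B$ by $O(r^{-d})$ balls of radius $r=\tau^{1/q}$. On each ball, the Taylor polynomial of degree $q$ has gradient error $O(\tau)$ and value error $O(r\tau)$. Hence
$$\Sigma(\tau)\le C_q\tau r^{1-d}=C_q\tau^{1-(d-1)/q}.$$
Take $q$ large and apply equation 3.1. ∎

## 4 Construction of Slow Samples

We use the convention $f(u)=\int\hat f(\xi)e^{2\pi i\xi\cdot u}d\xi$ and call the support of $\hat f$ the spectrum of $f$. Put
$$\|f\|_A=\int|\hat f(\xi)|\,d\xi,\qquad \|f\|_*=\int(1+|\xi|)^3|\hat f(\xi)|\,d\xi.$$

**4.1 Realizing a Function as an RSVC Objective.** We begin with one variable.

**Lemma 2.** *There are $R\ge2$ and $C$ with the following property. For each $f\in C^3[1,2]$ there is a density $\nu_f\ge0$ on $[-R,R]$, depending continuously on $f$ in $L^1$, such that $\int\nu_f\le C\|f\|_{C^3}$ and*
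$$\int\varphi((1-tp)_+)\,\nu_f(t)\,dt=f(p)+\mathrm{const},\qquad p\in[1,2].$$

**Proof.** We first find a signed density. Extend $f$ to $[1,3]$ by a bounded linear operator so that it vanishes near 3. Put $k(p,c)=\varphi(1-p/c)$. Both $k$ and $\partial_pk$ vanish at $c=p$. Therefore, the equation $\int_p^3k(p,c)q(c)\,dc=f(p)$ is equivalent to
$$-\frac2{p^2}\,q(p)+\int_p^3\partial_p^3k(p,c)\,q(c)\,dc=f'''(p).$$
This Volterra equation of the second kind has a continuous solution with $\|q\|_\infty\le C\|f\|_{C^3}$. The substitution $t=1/c$ yields a signed density $\varrho_f$ on $[1/3,1]$ that represents $f$, is linear in $f$, and satisfies $\|\varrho_f\|_\infty\le C\|f\|_{C^3}$.

Next we find a positive density that represents a constant. Choose $c_\varphi>0$ such that
$$\int_0^{1/p}\varphi'(1-tp)\,t^{-1/2}dt=c_\varphi\int_0^\infty\varphi'(1+tp)\,t^{-1/2}dt.$$
One constant works for all $p$, since both integrals are finite positive multiples of $p^{-1/2}$.

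For small $\delta$, let $\nu^\delta$ equal $t^{-3/2}$ on $[\delta,1]$, equal $c_\varphi|t|^{-3/2}$ on $[-1/\delta,-\delta]$, and vanish elsewhere. The function $\Psi$ that it represents satisfies
$$\Psi'(p)=\int_0^\delta\big(\varphi'(1-tp)-c_\varphi\varphi'(1+tp)\big)\frac{dt}{\sqrt t}-c_\varphi\int_{1/\delta}^\infty\varphi'(1+tp)\frac{dt}{\sqrt t}.$$
By condition 3 of assumption 1, $\|\Psi'\|_{C^2[1,2]}=O(\sqrt\delta)$. Fix $\delta$ so small that $\bar\nu=\nu^\delta-\varrho_{\Psi-\Psi(1)}$ is at least $1/2$ on $[1/3,1]$. Then $\bar\nu$ is nonnegative and represents a constant. Take $R=1/\delta$ and $\nu_f=\varrho_f+2\|\varrho_f\|_\infty\bar\nu$. ∎

With bounded data, the hyperplanes $z\cdot\theta=1$ stay away from the origin, so not every ridge direction is available at a given point. This is the reason for the cone in the next statement.

**Proposition 1.** *There are $\lambda_*\in(0,1]$, $\theta_*\in\mathbb R^d$, and $c_*,C>0$, depending only on $\varphi$ and $d$, with the following property. Let $G$ be real, with $\|G\|_*\le c_*$ and spectrum in the cone $\{|(\xi_2,\dots,\xi_d)|\le|\xi_1|\}$. For each $\vartheta\in(0,1]$ there is a sample of size at most $C\vartheta^{-2}$, containing $z=0$, whose objective with $\lambda=\lambda_*$ satisfies*
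$$\mathcal R(\theta_*)\le1,\qquad |\nabla\mathcal R(\theta_*+h)-\nabla G(h)|\le\vartheta\quad\text{for }|h|\le1.$$

**Proof.** Put $w_*=\frac32e_1$. If $\zeta=(1,\zeta')$ with $|\zeta'|\le1$, and $|w-w_*|\le1/4$, then $\zeta\cdot w\in[1,2]$.

Let $G^\sharp$ be real, with spectrum in the cone and $\|G^\sharp\|_*\le1$. With $\zeta=\xi/\xi_1$,
$$G^\sharp(w)=\int|\widehat{G^\sharp}(\xi)|\cos\big(2\pi\xi_1\,\zeta\cdot w+\arg\widehat{G^\sharp}(\xi)\big)\,d\xi.$$
The function $-|w|^2$ is a linear combination of the squares $(\zeta\cdot w)^2$ with $\zeta=e_1$ or $\zeta=e_1\pm e_j$, $j\ge2$. Apply lemma 2 to each of these ridge functions, placing mass at the points $t\zeta$. We obtain a positive measure $\mu'$ on $\{|z|\le2R\}$, of mass bounded independently of $G^\sharp$, with
$$\int\varphi((1-z\cdot w)_+)\,d\mu'(z)+|w|^2=G^\sharp(w)+\mathrm{const},\qquad|w-w_*|\le1/4.$$

Add an atom at 0 to bring the mass to a large constant $Z$. Divide the measure by $Z$ and the points by $2R$, which gives a probability measure $\mu$ on the unit ball. Set
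$$\theta_*=2Rw_*,\qquad\lambda_*=1/(4ZR^2),\qquad G^\sharp(w)=Z\,G(2R(w-w_*)).$$
This choice of $G^\sharp$ is allowed if $c_*$ is small. The population objective satisfies $\mathcal R_\mu(\theta_*+h)=G(h)+\mathrm{const}$ for $|h|\le1$. If $Z$ is large enough, we also have $\mu(\{0\})\ge1/2$ and $\mathcal R_\mu(\theta_*)\le(1+\varphi(1))/2<1$.

Draw $m$ independent points from $\mu$. Each partial derivative of a loss term is a coordinate of $z$ times a bounded Lipschitz function of $z\cdot\theta$. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, theorem 4.12) give
$$\mathbb E\sup_{|\theta-\theta_*|\le1}|\nabla\mathcal R(\theta)-\nabla\mathcal R_\mu(\theta)|\le C/\sqrt m.$$
By the Markov and Hoeffding inequalities, all the required properties hold with positive probability when $m$ is a large multiple of $\vartheta^{-2}$. ∎

**4.2 A Long Self-Similar Path.** Let $d\in\{2,3,4\}$. Let $M$ be a large multiple of 16, put $K=M/8$, and define
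$$V=\{v\in(2\mathbb Z)^d:|v|_\infty<K\},\qquad Q=\#V=(K-1)^d,$$
$$D=(C_0\log M)^d,\qquad a=\min\{1/Q,\ 1/(2DM^3)\}.$$
Here $C_0$ is an absolute constant fixed in section A.1. For large $M$, we have $Q\ge2M$, $D\ge2$, and $a\ge M^{-4}$. The minimum defining $a$ is the first term when $d=4$ and the second when $d\le3$. From now on, constants may depend on $M$ but never on the depth of the construction.

Let $\Gamma_0$ be the first coordinate axis. We define a self-avoiding lattice path in three parts:

1. It follows $\Gamma_0$ from $-\infty$ to $-(K+1)e_1$, moves the other coordinates one at a time to $-K$, and steps to $(-K,\dots,-K)$.
2. It snakes through $\{-K,\dots,K\}^d$ to $(K,\dots,K)$. The snake in dimension $j$ runs through the layers $u_j=-K,\dots,K$, using the snake in dimension $j-1$ alternately forward and backward.
3. It leaves by the reflection of the first part through the origin.

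Let $\Gamma_1$ be this path divided by $M$. Put $I=[-1/3,1/3]^d$ and $I_v=(v+I)/M$. Since $K$ is even, $\Gamma_1$ crosses each $I_v$, $v\in V$, once, along its axis and in the direction $e_1$. Obtain $\Gamma_{j+1}$ from $\Gamma_1$ by replacing each such crossing with $(v+(\Gamma_j\cap I))/M$.

Then $\Gamma_j$ is a self-avoiding path in the lattice $M^{-j}\mathbb Z^d$, and it agrees with $\Gamma_0$ outside $[-1/4,1/4]^d$. Write
$$V_l=\Big\{\sum_{i=0}^{l-1}M^iv_i:v_i\in V\Big\},\qquad V_0=\{0\}.$$
For $j\ge l$, the path $\Gamma_j$ is obtained from $\Gamma_l$ by inserting a scaled copy of $\Gamma_{j-l}\cap I$ in each cube $M^{-l}(v+I)$, $v\in V_l$.

We next extend arc length on $\Gamma_j$ to a smooth function on $\mathbb R^d$. Let $S(u)$ be a smooth function of $u_1$ that equals 0 for $u_1\le-1/4$ and 1 for $u_1\ge1/4$. Let $\beta_1$ be the excess length of $\Gamma_1$ over $\Gamma_0$ within $I$. Choose smooth functions $T$ and $U$ with the following properties:

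- Outside $I$, $T=u_1+\beta_1S$ and $U=S$.
- On each $I_v$, both $T-u_1$ and $U-Q^{-1}S(Mu-v)$ are constant.
- $T$ is an arc length parameter on $\Gamma_1$, and $\nabla U=0$ near the closure of $\Gamma_1\setminus\bigcup_vI_v$.

Such functions are obtained by gluing local choices with a partition of unity. Along the pieces of $\Gamma_1$ outside the cubes, take $U$ to be the fraction of cubes already crossed. Along straight pieces, take $T$ affine with gradient equal to the direction of the path. At a corner, take $T$ affine with gradient equal to the sum of the two directions.

Set $\beta_0=0$ and $\beta_j=\beta_1+(Q/M)\beta_{j-1}$, so that $\beta_j\asymp(Q/M)^j$ for $j\ge1$. The function
$$f_j=T+(Q/M)\beta_{j-1}U-u_1-\beta_jS$$
is supported in $I$ and satisfies $\|f_j\|_{C^q}\le C_q(Q/M)^j$ for each $q$. Define
$$L_j(u)=u_1+\beta_jS(u)+\sum_{l=0}^{j-1}M^{-l}\sum_{v\in V_l}f_{j-l}(M^lu-v). \tag{4.1}$$

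**Lemma 3.** *The function $L_j$ is an arc length parameter on $\Gamma_j$. There are $\rho_1\in(0,1/12)$ and $C$ such that $|\nabla L_j|\le C$ and $|\nabla^2L_j|\le CM^j$ within distance $\rho_1M^{-j}$ of $\Gamma_j$.*

**Proof.** We have $L_0=u_1$. For $j\ge1$, equation 4.1 gives
$$L_j(u)=\begin{cases}M^{-1}L_{j-1}(Mu-v)+\mathrm{const},&u\in I_v,\\ T(u)+(Q/M)\beta_{j-1}U(u),&u\notin\bigcup_vI_v.\end{cases}$$
In the first case, apply induction. In the second, a point within $\rho_1M^{-j}$ of $\Gamma_j$ is within $2\rho_1/M$ of $\Gamma_1\setminus\bigcup_vI_v$. If $\rho_1$ is small, $U$ is locally constant there, so $L_j$ has the same derivatives as $T$. ∎

**4.3 A Valley along the Path.** Fix a depth $n$ and put
$$r=M^{-n},\qquad g=(aM)^n.$$
The valley will have width of order $r$ and slope of order $g$. Note that $gr=a^n$ and that $g/r\to0$ as $n\to\infty$.

By lemma 3, there is a constant $\rho_2\le\rho_1/2$ such that $|\nabla L_n(u)-\nabla L_n(p)|\le1/2$ whenever $p\in\Gamma_n$ and $|u-p|\le2\rho_2r$. Round the corners of $\Gamma_n$ by convolving its arc length parameterization with a fixed even nonnegative mollifier, scaled to $[-\rho_2r,\rho_2r]$. Call the resulting smooth curve $\gamma$.

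All corners of $\gamma/r$ are congruent. Hence there is a constant $\rho\le\rho_2$ such that, within distance $3\rho r$ of $\gamma$, the nearest point is unique and the squared distance is smooth. Define
$$\Omega=\{u:\operatorname{dist}(u,\gamma)\le\rho r\},\qquad W(u)=a^n\varpi\big(\operatorname{dist}(u,\gamma)^2/r^2\big),$$
where $\varpi$ is smooth, equals the identity near $[0,\rho^2]$, and vanishes on $[4\rho^2,\infty)$.

For $u\in\Omega$, let $\mathbf t$ be the unit tangent at the nearest point of $\gamma$. Then
$$W=\frac gr\operatorname{dist}(u,\gamma)^2,\qquad\mathbf t\cdot\nabla W=0,\qquad\mathbf t\cdot\nabla L_n\ge\frac12,\qquad|\nabla L_n|\le C. \tag{4.2}$$
For the third relation near a corner $p$, observe that $\mathbf t$ is a unit nonnegative combination of the two directions at $p$, so $\mathbf t\cdot\nabla L_n(p)\ge1$.

For $0<\kappa\le1$, our valley is
$$F=W-\kappa gL_n.$$
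For $X=L^\infty$ or $X=A$, we use the scaled norms $\|f\|_{X,l}=\sum_{|\alpha|\le6}M^{-l|\alpha|}\|\partial^\alpha f\|_X$. The next two lemmas are proved in the appendix. Their constants are independent of $n$, $\kappa$, and $B$.

**Lemma 4.** *On $[-1,1]^d$ we have $F=\sum_{l=0}^nF_l$, where the $F_l$ are real, smooth, and compactly supported, and*
$$\|F_l\|_{L^\infty,l}\le Ca^l,\qquad\|F_l\|_{A,l}\le C(aD)^l.$$

Level $l$ contains $Q^l$ copies of one bump, but their arithmetic arrangement costs only $D^l$ in the Fourier norm. This saving is what makes the dimensions sharp.

The spectrum of $F$ need not lie in a cone. We correct this by changing $F$ in places that the valley never visits.

**Lemma 5.** *Let $M$ be sufficiently large, let $B\ge M$ be an integer, and put $\Lambda=4(3B)^d$. There are a unit vector $e$ and a real function $\tilde F$, with spectrum in $\{|\xi|\le\Lambda|\xi\cdot e|\}$, such that*
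$$\|\tilde F\|_*\le C,\qquad|\nabla\tilde F-\nabla F|\le CB^{-5}g\quad\text{on }\Omega\cap(-1,1)^d.$$

**4.4 Proof of Theorem 2.** Multiplying the sample by $t\le1$ and $\lambda$ by $t^2$ divides all iterates by $t$ and preserves objective values. It therefore suffices to treat $\lambda=\lambda_*$. Appending zero coordinates reduces $d>4$ to $d=4$.

For $d=1$, take $G_0\in C_c^\infty$ with $G_0'=1$ on $[-1,1]$. Apply proposition 1 with $G=6\epsilon G_0$ and $\vartheta=\epsilon$, and start at $\theta_*$. By lemma 1, the steps lie in $(\epsilon,C\epsilon]$ until the run has moved a unit distance. Thus $N_1\ge c/\epsilon$.

Now let $d\in\{2,3,4\}$.

*Choice of the sample.* Let $C_1\ge1$ be a constant bounding $|\nabla L_n|+1/4$ on $\Omega$, and set
$$\kappa=\frac{\lambda_*\rho}{16C_1\Lambda}.$$
Since $\Lambda\le324B^4$, we can fix $B$ so large that the error in lemma 5 is at most $\kappa g/8$. Constants may now depend on $B$ as well.

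Choose $u^0\in\gamma$ with $L_n(u^0)=\beta_n/2$. Let $J=2O\operatorname{diag}(\Lambda,1,\dots,1)$, where $O$ is orthogonal and $Oe_1=e$. For a small constant $\alpha>0$, the function
$$G(h)=\alpha\tilde F(u^0+Jh)$$
satisfies the hypotheses of proposition 1. Take the sample given there for $\vartheta=\alpha\kappa g/8$, and start the algorithm at $\theta_*$. Put
$$u^k=u^0+J(\theta^k-\theta_*),\qquad H(u)=\alpha^{-1}\mathcal R\big(\theta_*+J^{-1}(u-u^0)\big).$$

A point of $\Omega$ outside $I$ has $|u_1|>1/3$, so $L_n\notin[0,\beta_n]$ there by equation 4.1. In particular, $u^0\in I$. Hence $|J^{-1}(u-u^0)|\le1$ on $\Omega'=\Omega\cap[-1/2,1/2]^d$. On this set, $|\nabla H-\nabla F|\le\kappa g/4$, and equation 4.2 yields
$$\kappa g/4\le|\nabla H|\le Cg,\qquad|\nabla(H-W)|\le C_1\kappa g. \tag{4.3}$$
By lemma 1, whenever $u^k\in\Omega'$,
$$|\Delta_k|\ge c_2g,\qquad|u^{k+1}-u^k|\le C_2g. \tag{4.4}$$
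Since $J$ has condition number $\Lambda$ and $\lambda_*\le1$, lemma 1 also gives
$$H(u^k)-H(u^{k+1})\ge\frac{\lambda_*}{4\Lambda}\,|\nabla H(u^k)|\,|u^{k+1}-u^k|. \tag{4.5}$$

*The run stays in the valley.* Take $n$ so large that $C_2g\le\rho r/4$. Suppose that $\operatorname{dist}(u^k,\gamma)\le\rho r/2$ and $L_n(u^k)\in[0,\beta_n]$. Then $u^k\in I$, and the segment from $u^k$ to $u^{k+1}$ lies in $\Omega'$. We claim that $\operatorname{dist}(u^{k+1},\gamma)\le\rho r/2$.

If $\operatorname{dist}(u^k,\gamma)\le\rho r/4$, this follows from equation 4.4. Otherwise $|\nabla W(u^k)|\ge\rho g/2$, and so $|\nabla H(u^k)|\ge\rho g/4$. Equations 4.3 and 4.5 then give
$$W(u^{k+1})-W(u^k)\le\Big(C_1\kappa-\frac{\lambda_*\rho}{16\Lambda}\Big)g\,|u^{k+1}-u^k|=0.$$
The distance to $\gamma$ does not increase, which proves the claim.

*Counting the steps.* By induction, equation 4.4 holds until $L_n(u^k)$ leaves $[0,\beta_n]$. This quantity starts at $\beta_n/2$ and changes by $O(g)$ per step. Hence the first $c\beta_n/g$ steps all have length at least $c_2g$. For small $\epsilon$, take the largest $n$ with $c_2g>\epsilon$. Then $g\asymp\epsilon$, the sample has size $O(\epsilon^{-2})$, and
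$$N_d(\epsilon,\lambda_*)\ge c\,\epsilon^{-1-p_M},\qquad p_M=\frac{\log(Q/M)}{\log(1/(aM))}.$$
For $d=4$, we have $a=1/Q$, so $p_M=1$. For $d=2,3$, we have $1/(aM)=2DM^2$, so $p_M\to(d-1)/2$ as $M\to\infty$. Since $\lambda_*$ does not depend on $M$, both parts follow. ∎

## 5 The Offset, the Initial Guess, and the Kernel

Feng et al. (2016) use classifiers $\theta\cdot x+b$ with an unpenalized offset $b$, and their experiments start from the L2-SVM solution. We continue to measure steps by $|\Delta_k|$. The first inequality in equation 2.2 still holds, and so does the upper bound $1/(\lambda\epsilon^2)$.

**Theorem 4.** *After adjusting $\lambda_0$, $c$, and $C$, the lower bounds of theorem 2 for dimension $d$ also hold:*

1. *In dimension $d$, for the model with offset.*
2. *In dimension $d+1$, with or without offset, for the run started at the L2-SVM solution.*

*In particular, for $d\ge5$, $\lambda\le\lambda_0$, and $\lambda\epsilon^2\le c$, the worst case with offset and L2-SVM initialization is of exact order $1/(\lambda\epsilon^2)$.*

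**Proof.** *The offset.* Replace each $z_i$ by the two labeled points $(z_i,+1)$ and $(-z_i,-1)$. If $b^k=0$, the two points receive equal weights, so the next subproblem is even and convex in $b$ for each $\theta$. The pair coming from $z=0$ makes $b=0$ its only minimizer. Thus the run coincides with the run without offset. The same argument applies to the L2-SVM solution.

*The initial guess.* Take a sample from section 4.4, with iterates $\theta^k$ and $\theta^0=\theta_*$. In $\mathbb R^{d+1}$, with parameter $(\theta,t)$, use the following points:

- The $m$ points $(z_i,0)$.
- $2qm$ copies of $(0,1)$ and $qm$ copies of $(0,-1)$.
- $jm$ copies of a steering point $(\zeta,\varsigma)$.

Use the regularization parameter $\lambda_*/(1+3q+j)$. Without the steering term, the subproblem separates. The variable $\theta$ follows the original run, and $t\in[0,1]$ is mapped to
$$\frac{2\omega(1-t)-\omega(1+t)}{2\omega(1-t)+\omega(1+t)+\lambda_*/q}.$$
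On $[1/4,1]$, we have $\omega(1+t)/\omega(1-t)\le\omega(5/4)/\omega(3/4)<1$. Hence there is $s_0\in(0,1/3)$ such that, for all large $q$, this map sends $[1/4,1]$ into $[1/3+s_0,1]$.

Define $\zeta$, $t^0$, and $\varsigma>0$ by
$$\zeta=\frac1{js_0}\Big(\lambda_*\theta_*-\frac1m\sum_is_i(\theta_*)z_i\Big),\qquad t^0=\frac{q+js_0\varsigma}{3q+\lambda_*},\qquad\varsigma t^0=1-s_0-\zeta\cdot\theta_*.$$
As $j$ and $q/j$ tend to infinity, $\zeta\to0$, $t^0\to1/3$, and $\varsigma\to3(1-s_0)$, uniformly in the sample. The last equation says that the steering point has residual $s_0$ at $(\theta_*,t^0)$. The first two then say that the L2-SVM gradient vanishes there. So $(\theta_*,t^0)$ is the L2-SVM solution.

For $|\theta|\le\lambda_*^{-1/2}$ and $t\ge1/3+s_0$,
$$1-\zeta\cdot\theta-\varsigma t\le-2s_0+3s_0^2+o(1).$$
Fix $j$ and $q$ so that this bound is negative, $t^0\in[1/4,1]$, and $|(\zeta,\varsigma)|\le3$. By induction, the nonnegative steering term vanishes at the minimizer of each separated subproblem. That point therefore minimizes the full subproblem, and the first $d$ coordinates reproduce the slow run.

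Finally, divide all points by 3 and the regularization parameter by 9 to return to the unit ball. Smaller values of $\lambda$ and the offset are handled as before. ∎

**Remark 1.** The bound $1/(\lambda\epsilon^2)$, with steps measured in the kernel norm, is also sharp for the gaussian kernel $\mathcal K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^5$. Here the statement is weaker, because $\lambda$ must be small depending on the product $\lambda\epsilon^2$.

Take a symmetric sample from theorem 4, with parameter $\lambda_0$. Multiply its inputs by $t$ and put $\lambda=t^2\lambda_0$. By the symmetry argument above, every iterate $f^k$ is odd and has zero offset. Thus $tf^k$ follows equation 2.1 with parameter $\lambda_0$ and features $(\mathcal K_{tz_i}-\mathcal K_{-tz_i})/(2t)$. Their Gram matrix tends to $(z_i\cdot z_j)$ as $t\to0$. Any finite number of step lengths depends continuously on this matrix, so the slow run persists for small $t$.

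## 6 Conclusion

For linear RSVC with small $\lambda$, the elementary bound $1/(\lambda\epsilon^2)$ cannot be improved uniformly over samples in dimension four or higher. Without offset, the worst-case exponent is $\min\{2,(d+1)/2\}$, whereas the even Welsch and Cauchy losses have exponent at most 1. Making these losses one-sided introduces a jump in the second derivative, and that jump changes the complexity of reweighting.

Our examples are worst cases with very small constants, and they say nothing about typical data. We have not determined the factors $\epsilon^{o(1)}$ in dimensions two and three, the exact low-dimensional rates with an offset, or whether the extra dimension in theorem 4 is needed.

## Appendix A

**A.1 Proof of Lemma 4.** For a finitely supported function $b$ on $\mathbb Z^d$, put $\hat b(t)=\sum_pb(p)e^{-2\pi ip\cdot t}$, and let $\|\hat b\|_1$ be its $L^1$ norm on $[0,1]^d$. If $f$ is smooth and supported in a fixed cube, the decay of $\hat f$ and the periodicity of $\hat b$ give
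$$\Big\|\sum_pb(p)f(M^l\cdot-p)\Big\|_A=\int|\hat f||\hat b|\le C\|f\|_{C^{d+1}}\|\hat b\|_1. \tag{A.1}$$
For an integer $q\ge2$ and a second such function $b'$, a change of variables gives
$$\int_{[0,1]^d}|\hat b(t)\,\widehat{b'}(qt)|\,dt\le D_q(b)\,\|\widehat{b'}\|_1, \tag{A.2}$$
where
$$D_q(b)=\sup_t\,q^{-d}\sum_{k\in\{1,\dots,q\}^d}\Big|\hat b\Big(\frac{t+k}q\Big)\Big|.$$

Summing geometric series shows that $|\widehat{1_V}(t)|\le\prod_i\min\{M,1/|\sin2\pi t_i|\}$. Hence $D_M(1_V)\le(C_0\log M)^d=D$ for an absolute constant $C_0$. Similarly, $D_q(b)\le C\log q$ if $b$ is the indicator of a *run*, meaning at most $q$ consecutive lattice points on an axis-parallel line. Since $V_{l+1}=V+MV_l$ with unique representations, equation A.2 yields
$$\|\widehat{1_{V_l}}\|_1\le D^l. \tag{A.3}$$

For $l<n$, let $F_l$ be $-\kappa g$ times the $l$th term of the outer sum in equation 4.1. Its bumps have disjoint supports, and their scaled derivatives are bounded by a constant times
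$$gM^{-l}(Q/M)^{n-l}=a^l(aQ)^{n-l}\le a^l.$$
Equations A.1 and A.3, applied to these derivatives, give the required estimates. Add to $F_0$ the term $-\kappa g(u_1+\beta_nS)$, multiplied by a fixed cutoff that equals 1 on $[-1,1]^d$. Its norms are bounded because $g\beta_n\le C$.

It remains to treat $W$. Take a smooth partition of unity $\sum_{p\in\mathbb Z^d}\chi(\cdot-p)=1$, with $\chi$ supported in $[-0.6,0.6]^d$. The piece $a^{-n}W(ry)\chi(y-p)$ vanishes unless $p$ is a vertex of $M^n\Gamma_n$. Up to translation, it depends only on the *type* of $p$, that is, on the two path edges at $p$. There are finitely many types.

Let $F_n$ be the part of $W$ coming from the vertices with $|p_1|\le2M^n$. The $L^\infty$ estimate follows from bounded overlap. By equation A.1, it suffices to prove $\|\widehat{1_E}\|_1\le CD^n$ for the set $E$ of these vertices that have a given type.

Regard $M^n\Gamma_0,\dots,M^n\Gamma_n$ as paths in $\mathbb Z^d$, and telescope the corresponding indicators. The straight path contributes $O(n)$. The difference between levels $l+1$ and $l$ is the convolution of $1_{M^{n-l}V_l}$ with the difference for the paths $M^{n-l}\Gamma_1$ and $\Gamma_0$. The latter difference is a signed sum of a bounded number of runs, each with at most $M^{n-l}$ points. Equations A.2 and A.3 therefore give
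$$\|\widehat{1_E}\|_1\le Cn+C\sum_{l<n}(n-l)D^l\le CD^n.\qquad\blacksquare$$

**A.2 Proof of Lemma 5.** Fix a smooth $\mathbb Z^d$-periodic real function $\eta$ of mean zero that equals 1 outside $(3/8,5/8)^d+\mathbb Z^d$.

For $l\le n$, the path $M^l\Gamma_n$ differs from a path in $\mathbb Z^d$ only inside cubes $v+[-1/4,1/4]^d$ with $v\in\mathbb Z^d$. Since $d\ge2$, each of its points has a coordinate within $1/4$ of an integer. The set $\Omega$ lies within $r/12$ of $\Gamma_n$. Consequently,
$$\eta(M^lu)=1\quad\text{near }\Omega,\qquad0\le l\le n. \tag{A.4}$$

Split the Fourier series of $\eta$ as $\eta_\le+\eta_>$, with frequencies $0<|k|\le B$ and $|k|>B$, respectively. Let $e$ be the unit vector along $(1,3B,\dots,(3B)^{d-1})$, and put $\delta=(3B)^{1-d}/6$. Then $|k\cdot e|\ge3\delta$ for all integer vectors with $0<|k|\le B$.

Fix a smooth even real function $\psi$ that equals 1 on $[-1,1]$ and is supported in $[-2,2]$. Let $P_l$ and $\Pi_l$ be the Fourier multipliers
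$$\psi\big(2|\xi|/(BM^l)\big)\qquad\text{and}\qquad\psi\big(\xi\cdot e/(\delta M^l)\big).$$
Both are convolutions with measures whose total variation is bounded in terms of $d$ alone. Define
$$\mathcal G_lf=(1-\Pi_l)P_lf+(\Pi_lP_lf)\,\eta_\le(M^l\cdot),$$
$$\mathcal E_lf=(1-P_l)f+(\Pi_lP_lf)\,\eta_>(M^l\cdot).$$
By equation A.4, $f=\mathcal G_lf+\mathcal E_lf$ near $\Omega$.

On the spectrum of $\mathcal G_lf$, we have $|\xi|\le2BM^l$ and $|\xi\cdot e|\ge\delta M^l$. Since $2B/\delta=\Lambda$, this spectrum lies in the required cone. The rapid decay of the Fourier coefficients of $\eta$ gives $\|\mathcal G_lf\|_{A,l}\le C\|f\|_{A,l}$.

For $X=L^\infty$ or $X=A$, and $|\alpha|=j\le6$, we have
$$\|\partial^\alpha\mathcal E_lf\|_X\le C_d\,M^{lj}B^{j-6}\|f\|_{X,l}, \tag{A.5}$$
where $C_d$ is independent of $M$. For $(1-P_l)f$, this follows from Taylor's formula, because the kernel of $P_l$ has integral 1 and vanishing moments. For the other term, it follows from the Leibniz rule and the bound $\sum_{|k|>B}|\hat\eta(k)||k|^6\le C_dB^{-6}$.

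Since $B\ge M$ and $a\ge M^{-4}$, equation A.5 implies, for large $M$,
$$\|\mathcal E_lf\|_{X,l+1}\le C_d'M^{-6}\|f\|_{X,l}\le\frac a2\|f\|_{X,l}.$$

Now pass each error to the next level by setting
$$\Phi_0=F_0,\qquad\Phi_{l+1}=F_{l+1}+\mathcal E_l\Phi_l,\qquad\tilde F=\sum_{l=0}^n\mathcal G_l\Phi_l.$$
By induction, $\Phi_l$ satisfies the bounds of lemma 4 with the constant doubled. Therefore,
$$\|\tilde F\|_*\le C\sum_{l=0}^n(aDM^3)^l\le2C.$$
Near $\Omega\cap(-1,1)^d$, the sum telescopes to $F-\tilde F=\mathcal E_n\Phi_n$. By equation A.5 with $j=1$, the gradient of this difference is at most $CB^{-5}M^na^n=CB^{-5}g$. ∎
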